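\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{eg}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\ee}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\vi}{VI}

\title{Weak Sharpness, Error Bounds and Optimal Complexity\\ for Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charitha, Dutta and Luke call a monotone variational inequality weakly sharp of order $\gamma$ if its dual gap function grows at least like the $\gamma$-th power of the distance to the solution set. For Lipschitz mappings and every $\gamma\ge1$ we determine, up to constants, the deterministic oracle complexity of coming within distance $\delta$ of a solution. In contrast to convex minimization, the answer depends on whether the solution is unique. Quadratic growth gives linear convergence in neither case: the complexity is of order $\log^2(1/\delta)$ for unique solutions and of order $1/\delta$ in general. For $\gamma>2$ the orders are $\delta^{2-\gamma}$ and $\delta^{1-\gamma}$. The faster rates come from a dimension-free theorem that converts any growth estimate for the dual gap into a residual error bound. For unique solutions it shows that weak sharpness of order $\gamma>2$ is equivalent to a H\"older error bound with exponent $1/(\gamma-1)$, while at $\gamma=2$ exactly one logarithm is lost. It also settles when regularizing the mapping attains the error bound known for regularizing the dual gap function.
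\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^n$ and $F:\Omega\to\R^n$. The variational inequality $\vi(F,\Omega)$ is the problem
\[
\boxed{\ \text{find }\bar x\in\Omega\text{ with }\ip{F(\bar x)}{y-\bar x}\ge0\text{ for all }y\in\Omega.\ }
\]
We write $S_0$ for its solution set and $d(x)$ for the Euclidean distance from $x$ to $S_0$.

\begin{assumption}\label{a:main}
The set $\Omega$ is nonempty, compact and convex, with diameter at most $D$. The mapping $F$ is continuous and monotone: $\ip{F(x)-F(y)}{x-y}\ge0$ for $x,y\in\Omega$.
\end{assumption}

This assumption is in force throughout. It makes $S_0$ nonempty, compact and convex. The \emph{dual gap function}
\[
G(x)=\max_{y\in\Omega}\ip{F(y)}{x-y}
\]
is then finite and convex on $\R^n$, and on $\Omega$ it is nonnegative and vanishes exactly on $S_0$ \cite{FP}.

\begin{defn}[weak sharpness of order $\gamma$]
The problem is \emph{weakly sharp of order $\gamma\ge1$}, with constant $\alpha>0$, if
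\begin{equation}\tag{WS}\label{WS}
G(x)\ge\alpha\,d(x)^\gamma\qquad\forall x\in\Omega.
\end{equation}
\end{defn}

The case $\gamma=1$ goes back to Marcotte and Zhu \cite{MZ}. Charitha, Dutta and Luke \cite{CDL} introduced the higher orders to study two ways of regularizing with a convex function $\varphi$. They proved that under \eqref{WS} the minimizers of $G+\eps\varphi$ on $\Omega$ lie within $O(\eps^{1/(\gamma-1)})$ of $S_0$. The function $G$ is hard to evaluate, however, and in practice one works with $F+\eps\nabla\varphi$. For this scheme they obtained the same rate only under the stronger hypothesis
\begin{equation}\label{e:strong}
\ip{F(P_{S_0}x)}{x-P_{S_0}x}\ge\alpha\,d(x)^\gamma\qquad\forall x\in\Omega,
\end{equation}
where $P$ denotes projection. This hypothesis excludes every nontrivial problem in which $F$ vanishes on $S_0$. We ask what \eqref{WS} alone gives to a method that sees $F$ and not $G$.

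For convex minimization the corresponding question is settled. Growth of the objective is equivalent to a residual error bound \cite{AG,BNPS,DL}, restarted methods attain the optimal rates \cite{RA}, quadratic growth yields linear convergence, and uniqueness of the minimizer plays no role. For variational inequalities and saddle problems, the known fast rates assume something else: a residual error bound \cite{Tseng}, uniform monotonicity \cite{PR}, growth of a normalized or smoothed gap \cite{AHLL,Fercoq}, or growth of order one \cite{GPS}. Higher-order sharpness is a standard hypothesis in recent work on hierarchical problems \cite{CMS,DMSS,SY}, where it serves to turn a gap estimate into a distance estimate. Even with the optimal gap rate $O(1/N)$ \cite{Nem04}, this argument needs $O(\delta^{-\gamma})$ steps to reach distance $\delta$.

We use the following model. An \emph{oracle call} at $z\in\R^n$ returns $P_\Omega z$ and $F(P_\Omega z)$. A \emph{method} is any deterministic rule that knows $n,L,D,\alpha,\gamma,\delta$, makes oracle calls adaptively, and outputs a point $x$. The \emph{complexity} of a class of problems is the least number of calls with which some method guarantees $d(x)\le\delta$ on the whole class, in all dimensions.

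\begin{thm}[complexity under weak sharpness]\label{t:main}
Fix $\gamma\ge1$ and consider the problems that satisfy Assumption \ref{a:main} and \eqref{WS} with $F$ Lipschitz with constant $L$. Put $\kappa=LD^{2-\gamma}/\alpha$. If $\kappa$ and $D/\delta$ exceed a constant depending only on $\gamma$, then the complexity is as follows, up to factors depending only on $\gamma$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
 & \text{unique solution} & \text{arbitrary solution set}\\ \hline
\gamma=1 & \kappa\log(D/\delta) & \kappa\log(D/\delta)\\
1<\gamma<2 & \kappa\log(D/\delta) & \kappa\,(D/\delta)^{\gamma-1}\\
\gamma=2 & \kappa\log^2(D/\delta) & \kappa\,D/\delta\\
\gamma>2 & \kappa\,(D/\delta)^{\gamma-2} & \kappa\,(D/\delta)^{\gamma-1}
\end{array}
\]
A restarted extragradient method attains every entry. Except possibly for $1<\gamma<2$ in the right column, the lower bounds hold even if $\Omega$ is a Euclidean ball known to the method.
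\end{thm}

The first row is essentially known, and the upper bounds in the right column follow from a standard restart argument (compare \cite{AHLL,GPS}). The lower bounds in the left column for $\gamma\ne2$ are of classical type \cite{Nem92,OX}. To our knowledge the rest is new: the upper bounds on the left for $\gamma>1$, the lower bound $\kappa\log^2(D/\delta)$, and the lower bounds on the right for $\gamma>1$.

Section \ref{s:eb} proves the error bound behind the left column. Section \ref{s:upper} applies it to regularization and to the extragradient method. Section \ref{s:lower} contains the lower bounds. Section \ref{s:ex} shows by planar examples that the logarithm and the uniqueness hypothesis in the error bounds are needed.

\section{Solution Sets and Error Bounds}\label{s:eb}
\subsection{Basic Facts and Notation}
Let $N_\Omega(x)$ be the normal cone and $\B$ the closed unit ball. The \emph{residual} at $x\in\Omega$ is
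\[
\res(x)=\min\{\|u\|: u\in F(x)+N_\Omega(x)\}.
\]
Our main tool is the Fitzpatrick function \cite{Fitz} of $F$,
\[
H(x,u)=\max_{y\in\Omega}\{\ip{F(y)}{x-y}+\ip uy\}.
\]

\begin{lemma}\label{l:H}
\begin{enumerate}[(i)]
\item $H$ is jointly convex and $H(\cdot,0)=G$.
\item If $x\in\Omega$ and $u\in F(x)+N_\Omega(x)$, then $H(x,u)\le\ip ux$.
\item If $x\in\Omega$ and $s\in S_0$, then $H(x,u)\ge\ip us$ for every $u$.
\item For every $v\in\R^n$ there is $w\in\Omega$ with $H(w,v)\le\max_{z\in\Omega}\{\ip vz-G(z)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is clear. Part (ii) follows from
\begin{equation}\label{e:basic}
\ip{F(y)}{x-y}\le\ip{F(x)}{x-y}\le\ip u{x-y}\qquad\forall y\in\Omega.
\end{equation}
For (iii), take $y=s$ in the definition of $H$.

(iv). Let $\hat z$ minimize $G-\ip v\cdot$ on $\Omega$. By the subdifferential formula for a maximum, there are $y_i\in\Omega$ with $\ip{F(y_i)}{\hat z-y_i}=G(\hat z)$, and convex weights $\lambda_i$, such that $g=\sum\lambda_iF(y_i)$ satisfies $\ip{g-v}{y-\hat z}\ge0$ for all $y\in\Omega$. Put $w=\sum\lambda_iy_i$. For $y\in\Omega$, monotonicity gives
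\[
\ip{F(y)}{w-y}\le\sum_i\lambda_i\ip{F(y_i)}{y_i-y}
=\ip g{\hat z-y}-G(\hat z)\le\ip v{\hat z-y}-G(\hat z).\qedhere
\]
\end{proof}

Inequality \eqref{e:basic} also gives $G\le D\res$ on $\Omega$. Hence \eqref{WS} always implies
\begin{equation}\label{e:trivial}
\alpha\,d(x)^\gamma\le D\res(x).
\end{equation}

\subsection{Error Bounds from the Dual Gap Function}
The diameter appears in \eqref{e:trivial} because the maximizer that defines $G(x)$ may be far from $x$. The next theorem recovers this loss at every point whose projection lies in the relative interior of $S_0$. It needs no Lipschitz continuity.

\begin{thm}[error bound]\label{t:eb}
Let $\omega:(0,\infty)\to(0,\infty)$ be such that $\omega(r)/r$ is nondecreasing and $G(z)\ge\omega(d(z))$ on $\Omega\setminus S_0$. Put
\[
I(r)=\int_{r/4}^{2D}\frac{s\,ds}{\omega(s)}.
\]
Let $x\in\Omega\setminus S_0$ and $p=P_{S_0}x$, and suppose that $p-\theta(S_0-p)\subset S_0$ for some $\theta\in(0,1]$. Then
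\begin{equation}\label{e:eb}
d(x)\le\frac{52}\theta\,I(d(x))\,\res(x).
\end{equation}
More generally, $\res(x)$ may be replaced by any $\eps>0$ for which there is $u\in\R^n$ with
\begin{equation}\label{e:approx}
\|u\|\le\eps\qquad\text{and}\qquad H(x,u)-\ip up\le\eps\,d(x).
\end{equation}
If the solution is unique, one can take $\theta=1$ at every $x$.
\end{thm}

The idea is to apply Lemma \ref{l:H}(iv) to multiples of $u$ with alternating signs. Two consecutive multiples cancel in a convex combination. The same combination of the associated points therefore has a small dual gap and lies near $S_0$. These relations telescope over dyadic scales, as in Marchaud's inequality between first and second differences \cite{Marchaud}.

\begin{proof}
By Lemma \ref{l:H}(ii), condition \eqref{e:approx} holds with $\eps=\res(x)>0$, so it suffices to prove the general assertion. It is invariant under translation, and we take $p=0$. Write $d=\|x\|$, $h=x/d$, $e=u/\eps$ and $A=3/\theta$.

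For $s\in S_0$ we have $\ip hs\le0$ because $0=P_{S_0}x$, and $\ip es\le d$ by Lemma \ref{l:H}(iii). Applying both inequalities to $-\theta s$ as well gives $\ip hs=0$ and $|\ip es|\le d/\theta$. Consequently
\begin{equation}\label{e:he}
|\ip hz|\le d(z),\qquad|\ip ez|\le d/\theta+d(z)\qquad\forall z\in\R^n.
\end{equation}
Since $\omega(r)/r$ is nondecreasing, we also have, for $z\in\Omega$, $r>0$ and $c\ge1$,
\begin{equation}\label{e:level}
G(z)\le c\,\omega(r)\quad\Longrightarrow\quad d(z)\le cr.
\end{equation}

For $k\ge0$ put $r_k=2^{k-1}d$, $\tau_k=\omega(r_k)/r_k$ and $v_k=(-1)^{k+1}\tau_ke$. For every $z\in\Omega$ we have $\tau_kd(z)-G(z)\le\tau_kr_k$, since the left side is nonpositive when $d(z)\ge r_k$. Lemma \ref{l:H}(iv) and \eqref{e:he} therefore provide $w_k\in\Omega$ with
\[
H(w_k,v_k)\le\tau_k(d/\theta+r_k)\le A\,\omega(r_k).
\]
Because $\tau_{k+1}v_k+\tau_kv_{k+1}=0$, the convexity of $H$ shows that
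\[
z_k=\frac{\tau_{k+1}w_k+\tau_kw_{k+1}}{\tau_k+\tau_{k+1}}
\quad\text{satisfies}\quad G(z_k)\le A\,\omega(r_{k+1}).
\]
Put $a_k=\ip h{w_k}/\tau_k$. From \eqref{e:he}, \eqref{e:level} and $\tau_k\le\tau_{k+1}$ we get
\[
|a_k+a_{k+1}|=\Big(\frac1{\tau_k}+\frac1{\tau_{k+1}}\Big)|\ip h{z_k}|\le4A\,\frac{r_k}{\tau_k}.
\]
Let $j$ be the first index with $r_j\ge D$. Then $r_j<2D$ and $|a_j|\le D/\tau_j\le r_j/\tau_j$. Telescoping gives
\[
|a_0|\le4A\Sigma,\qquad\text{where}\quad
\Sigma=\sum_{k=0}^j\frac{r_k}{\tau_k}\le2\sum_{k=0}^j\int_{r_k/2}^{r_k}\frac{s\,ds}{\omega(s)}\le2I(d).
\]

It remains to link $x$ to $w_0$. If $(2+A)\eps>\tau_0$, then $d/\eps\le2(2+A)\Sigma$ directly. Otherwise put $z=(\tau_0x+\eps w_0)/(\tau_0+\eps)$. Since $\tau_0u+\eps v_0=0$,
\[
G(z)\le\frac{\tau_0\eps d+\eps A\tau_0r_0}{\tau_0+\eps}\le(2+A)\eps r_0\le\omega(r_0).
\]
Thus $\ip hz\le r_0=d/2$. Multiplying by $1/\eps+1/\tau_0$ yields
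\[
\frac d\eps+a_0\le\frac d{2\eps}+\frac{r_0}{\tau_0}.
\]
In both cases $d/\eps\le(8A+2)\Sigma\le52\,I(d)/\theta$.
\end{proof}

In particular, a unique solution has a Lipschitz error bound whenever $\int_0^1s\,ds/\omega(s)<\infty$. For powers we obtain the following. Here and below, $C_\gamma$ and $c_\gamma$ are positive constants that depend only on $\gamma$.

\begin{cor}\label{c:eb}
Let $S_0=\{p\}$.
\begin{enumerate}[(i)]
\item If \eqref{WS} holds, then for all $x\in\Omega\setminus\{p\}$,
\[
\res(x)\ge c_\gamma\,\alpha\cdot
\begin{cases}
D^{\gamma-2}\,d(x),&1\le\gamma<2,\\
d(x)/\log\big(8D/d(x)\big),&\gamma=2,\\
d(x)^{\gamma-1},&\gamma>2.
\end{cases}
\]
\item For $\gamma>2$, \eqref{WS} holds for some $\alpha>0$ if and only if $\res\ge c\,d^{\gamma-1}$ on $\Omega$ for some $c>0$.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), take $\omega(s)=\alpha s^\gamma$ and $\theta=1$ in \eqref{e:eb}. For the converse implication in (ii), fix $x\ne p$ in $\Omega$ and put $d=d(x)$ and $v=c(d/2)^{\gamma-1}(x-p)/d$. Let $y$ solve $\vi(F-v,\Omega)$. Then $\res(y)\le\|v\|$, so $\|y-p\|\le d/2$. Hence
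\[
G(x)\ge\ip{F(y)}{x-y}\ge\ip v{x-y}\ge c(d/2)^\gamma.\qedhere
\]
\end{proof}

\begin{remark}[duality gaps]
Suppose that $\Omega=X\times Y$ and $F=(\nabla_xf,-\nabla_yf)$ for a continuously differentiable convex--concave function $f$. Replace $H$ by
\[
\big((x,y),u\big)\mapsto\max_{(x',y')\in\Omega}\{f(x,y')-f(x',y)+\ip u{(x',y')}\},
\]
whose value at $u=0$ is the usual duality gap. All four parts of Lemma \ref{l:H} remain true, the last by the minimax theorem, and the proof of Theorem \ref{t:eb} uses nothing else about $H$ or $G$. So that theorem and Corollary \ref{c:eb}(i) also hold when growth is assumed only for the duality gap, which majorizes $G$.
\end{remark}

\section{Convergence under weak sharpness: upper bounds}\label{s:upper}
\subsection{Regularized solutions}
Let $\varphi:\R^n\to\R$ be convex, not necessarily differentiable, and let $S_\eps$ be the set of $x\in\Omega$ with $0\in F(x)+\eps\partial\varphi(x)+N_\Omega(x)$.

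\begin{cor}\label{c:reg}
Assume \eqref{WS}. As $\eps\searrow0$, the points $x_\eps\in S_\eps$ satisfy $d(x_\eps)=O(\eps^{1/\gamma})$. If the solution is unique, then
\[
d(x_\eps)=
\begin{cases}
O(\eps),&1\le\gamma<2,\\
O(\eps\log(1/\eps)),&\gamma=2,\\
O(\eps^{1/(\gamma-1)}),&\gamma>2.
\end{cases}
\]
\end{cor}
\begin{proof}
The subgradients of $\varphi$ are bounded on $\Omega$, so $\res(x_\eps)=O(\eps)$. Apply \eqref{e:trivial} and Corollary \ref{c:eb}(i). For $\gamma=2$, note that either $d(x_\eps)\le\eps$ or $\log(8D/d(x_\eps))\le\log(8D/\eps)$.
\end{proof}

Thus \eqref{WS} can replace \eqref{e:strong} in the estimate $O(\eps^{1/(\gamma-1)})$ of \cite{CDL} when the solution is unique and $\gamma>2$. Section \ref{s:ex} shows that neither condition can be dropped.

\subsection{Restarted extragradient method}
Let $F$ be $L$-Lipschitz. A \emph{stage of length $k$} starts from $x_0\in\Omega$, computes
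\[
y_j=P_\Omega\big(x_j-F(x_j)/L\big),\qquad x_{j+1}=P_\Omega\big(x_j-F(y_j)/L\big)\qquad(0\le j<k),
\]
and returns $\bar y=k^{-1}\sum_jy_j$. It takes at most $2k+1$ oracle calls. We use the standard inequality \cite{Nem04}
\begin{equation}\label{e:eg}
\ip{F(y_j)}{y_j-y}\le\tfrac L2\big(\|x_j-y\|^2-\|x_{j+1}-y\|^2\big)\qquad\forall y\in\Omega.
\end{equation}
As in \cite{MS}, we keep the last term when summing it.

\begin{propn}\label{p:stage}
Assume \eqref{WS} and $d(x_0)\le R\le D$. Then $d(\bar y)\le R/2$ in each of the following cases:
\begin{enumerate}[(i)]
\item $k\ge2^{\gamma+1}LDR^{1-\gamma}/\alpha$;
\item the solution is unique and $k\ge208\,L\,I(R/2)$, where $\omega(s)=\alpha s^\gamma$.
\end{enumerate}
\end{propn}
\begin{proof}
Put $p=P_{S_0}x_0$, $u=L(x_0-x_k)/k$ and $c=(x_0+x_k)/2\in\Omega$. The left side of \eqref{e:eg} is nonnegative at $y=p$. So $\|x_k-p\|\le R$ and $\|u\|\le\eps:=2LR/k$. Averaging \eqref{e:eg} and using monotonicity gives
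\begin{equation}\label{e:avg}
\ip{F(y)}{\bar y-y}\le\frac L{2k}\big(\|x_0-y\|^2-\|x_k-y\|^2\big)=\ip u{c-y}\qquad\forall y\in\Omega.
\end{equation}

(i). By \eqref{e:avg}, $G(\bar y)\le\eps D\le\alpha(R/2)^\gamma$.

(ii). Suppose that $d(\bar y)>R/2$. By \eqref{e:avg},
\[
H(\bar y,u)-\ip up\le\ip u{c-p}\le\frac{LR^2}{2k}\le\eps\,d(\bar y).
\]
Theorem \ref{t:eb} then gives $d(\bar y)\le52\,\eps I(R/2)\le R/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{t:main}]
Start at any point of $\Omega$. Run consecutive stages with $R=2^{-i}D$ for $0\le i<\log_2(D/\delta)$, each from the output of the previous one. In general, a length $\lceil C_\gamma\kappa2^{i(\gamma-1)}\rceil$ suffices for stage $i$. If the solution is unique, the lengths
\[
\lceil C_\gamma\kappa\rceil,\qquad\lceil C_\gamma\kappa(i+1)\rceil,\qquad\lceil C_\gamma\kappa2^{i(\gamma-2)}\rceil
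\]
suffice for $\gamma<2$, $\gamma=2$ and $\gamma>2$, respectively. Summing over $i$ gives the table.
\end{proof}

\section{Convergence under weak sharpness: lower bounds}\label{s:lower}
Rescaling the variable preserves $\kappa$ and $D/\delta$, so we take $D=2$. Throughout this section $L/\alpha$ is sufficiently large and $\delta$ is sufficiently small, in terms of $\gamma$. Both constructions fix an orthonormal basis only as the method runs, a device due to Nemirovski \cite{Nem92}; see also \cite{OX}.

\subsection{Unique solutions}
We use a skew mapping whose smallest singular value decreases slowly towards the origin. A small symmetric term keeps it monotone. This mechanism is related to the logarithmic spiral maps of elasticity theory \cite{John}.

Let $e_1,\dots,e_m$ be an orthonormal basis of $\R^m$. Let $Z$ be the shift, $Ze_j=e_{j+1}$ for $j<m$ and $Ze_m=0$, and put $K=\mathrm{Id}-Z$. On $\R^m\times\R^m$ define
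\[
M(x,y)=(-K^Ty,Kx),\qquad J(x,y)=(-y,x).
\]
Both are skew, $\|M\|\le2$, and $\ip{Mz}{Jz}=\ip{Kx}x+\ip{Ky}y\ge0$ for $z=(x,y)$.

Let $\ell>0$ and $r_0\in(0,1]$. Let $\mu,\nu$ be nondecreasing, Lipschitz, piecewise smooth functions on $[0,1]$ with
\begin{equation}\label{e:munu}
\mu=\mu_0>0\ \text{ and }\ \nu=0\ \text{ on }[0,r_0],\qquad r\mu'(r)\le\nu(r)\ \text{ a.e.}
\end{equation}
Put $W_r=\ell M+\mu(r)J+\nu(r)\mathrm{Id}$ and $q=\ell/(\ell+\mu_0)$. Let $z^*$ be the positive multiple of $(\sum_jq^je_j,0)$ of norm $r_0/4$. By the choice of $q$, the vector $W_0z^*$ is a multiple of $(0,e_1)$. Define
\begin{equation}\label{e:F1}
\Omega=\B,\qquad F(z)=W_{\|z\|}z-W_0z^*.
\end{equation}

\begin{lemma}\label{l:spiral}
The mapping \eqref{e:F1} is monotone and vanishes at $z^*$. Its Lipschitz constant is at most $2\ell+\sup_r(\mu+r\mu'+\nu+r\nu')$. For $z\in\B$ and $r\in[r_0,1]$,
\begin{equation}\label{e:Glow}
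G(z)\ge\tfrac12\,r\max\{\mu(r),\nu(r)\}\,\|z-z^*\|-2r^2\nu(r).
\end{equation}
\end{lemma}
\begin{proof}
Clearly $F(z^*)=0$. At almost every $z=r\hat z$ with $\|\hat z\|=1$,
\[
F'(z)h=W_rh+\ip{\hat z}h\,\big(r\mu'J\hat z+r\nu'\hat z\big).
\]
This gives the Lipschitz bound. It also gives monotonicity, because
\begin{equation}\label{e:mono}
\ip{F'(z)h}h\ge(\nu-r\mu')\|h\|^2\ge0.
\end{equation}

To prove \eqref{e:Glow}, put $\sigma(r)=(\mu(r)^2+\nu(r)^2)^{1/2}$. The properties of $M$ and $J$ give $\|W_rh\|\ge\sigma(r)\|h\|$ and $\|W_r-W_0\|\le\sigma(r)$. Fix $r\in[r_0,1]$ and a vector $v$ with $\|v\|\le r\sigma(r)/2$. For $\rho\in[0,r]$ let $y_\rho=W_\rho^{-1}(v+W_0z^*)$. From $W_r(y_r-z^*)=v-(W_r-W_0)z^*$ we get
\[
\|y_r\|\le r/2+2\|z^*\|\le r.
\]
By the intermediate value theorem, $\|y_\rho\|=\rho$ for some $\rho\in[0,r]$. The point $y=y_\rho$ lies in $\B$ and satisfies $F(y)=v$. Since $W_0$ and $J$ are skew,
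\[
\ip v{y-z^*}=-(\mu(\rho)-\mu_0)\ip{Jy}{z^*}+\nu(\rho)\ip y{y-z^*}
\le(\mu(r)-\mu_0)\frac{rr_0}4+\frac54r^2\nu(r).
\]
By \eqref{e:munu}, $\mu(r)-\mu_0\le\nu(r)\log(r/r_0)\le\nu(r)r/r_0$. So the right side is at most $2r^2\nu(r)$, and
\[
G(z)\ge\ip v{z-y}\ge\ip v{z-z^*}-2r^2\nu(r).
\]
Maximizing over $v$ gives \eqref{e:Glow}.
\end{proof}

\begin{proof}[Proof of the lower bounds in the left column of Theorem \ref{t:main}]
Put $\ell=L/4$ and $a=16^\gamma\alpha$, and write $d=\|z-z^*\|\le2$. We first choose $r_0,\mu,\nu$ so that \eqref{e:munu} holds and $G(z)\ge\alpha d^\gamma$.

\emph{The case $\gamma<2$.} Take $r_0=1$, $\mu=a$ and $\nu=0$. Then \eqref{e:Glow} gives $G\ge ad/2\ge\alpha d^\gamma$.

\emph{The case $\gamma=2$.} Take $r_0=\sqrt\delta$ and
\[
\mu(r)=\frac a{1-\log\max\{r,2r_0\}},\qquad
\nu(r)=\min\{1,(r/r_0-1)_+\}\,\frac{\mu(r)^2}a.
\]
Here $r\mu'=\nu$ for $r>2r_0$ and $\mu'=0$ for $r<2r_0$. If $r_0\mu_0\ge ad/8$, then \eqref{e:Glow} at $r=r_0$ gives $G\ge ad^2/16$. Otherwise, since $\mu(1)=a$, some $r\in[r_0,1]$ has $r\mu(r)=ad/8$. At this $r$, \eqref{e:Glow} gives $G\ge ad^2/16-ad^2/32\ge\alpha d^2$.

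\emph{The case $\gamma>2$.} Take $r_0=18\delta$, $\mu=ar_0^{\gamma-2}$ and $\nu(r)=a(r^{\gamma-2}-r_0^{\gamma-2})_+$. If $d\le16r_0$, use $r=r_0$ to get $G\ge ar_0^{\gamma-1}d/2\ge\alpha d^\gamma$. Otherwise use $r=d/16$ and $\mu+\nu(r)=ar^{\gamma-2}$ to get $G\ge4ar^\gamma-2ar^\gamma\ge\alpha d^\gamma$.

In each case $S_0=\{z^*\}$ and \eqref{WS} holds. The Lipschitz constant is at most $L/2+(\gamma+3)a\le L$.

Now let a method use $N$ calls, and set $m=6N+6$. Regard its output as query number $N+1$. Fix $e_1$ arbitrarily. Suppose that $e_1,\dots,e_{3k-2}$ have been fixed when query $k$ arrives. Choose $e_{3k-1},e_{3k}$ so that both components of the query lie in the span of $e_1,\dots,e_{3k}$, and then choose any admissible $e_{3k+1}$. These vectors determine the answer, however the basis is later completed.

Both components of the output thus lie in the span of the first $j=3N+3$ basis vectors. As $m=2j$, the distance from the output to $z^*$ is at least
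\[
\frac{r_0}4\,\frac{q^j}{\sqrt{1+q^{2j}}}\ge\frac{r_0}6\,e^{-j\mu_0/\ell}.
\]
Success therefore requires
\[
3N+3\ge\frac L{4\mu_0}\log\frac{r_0}{6\delta}.
\]
In the three cases the right side has order $\kappa\log(1/\delta)$, $\kappa\log^2(1/\delta)$ and $\kappa\delta^{2-\gamma}$.
\end{proof}

This also proves the lower bound for $\gamma=1$ in the right column.

\subsection{Arbitrary solution sets}
Here the solutions have one coordinate, $s$, of size at least $2\delta$. The mapping pushes $s$ upwards only after $m$ other coordinates have all become positive, and these are revealed one at a time. The dual gap detects that force from far away, but the oracle does not.

For $w\in\R^m$ put $\Lambda_0=0$,
\[
\Lambda_j(w)=\max\{0,w_1,\dots,w_j\},\qquad\lambda_j(w)=\Lambda_j(w)-\Lambda_{j-1}(w)\qquad(1\le j\le m).
\]
This is the regulator of the discrete Skorokhod reflection. Let $\Delta$ denote the difference between the values of a quantity at two points. The numbers $\lambda_j$ and $\Lambda_j-w_j$ are nonnegative and their product is zero. Hence $\Delta\lambda_j(\Delta\Lambda_j-\Delta w_j)\le0$, and summing gives
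\begin{equation}\label{e:sk}
\ip{\Delta\lambda}{\Delta w}\ge\sum_j\Delta\lambda_j\,\Delta\Lambda_j=\tfrac12\|\Delta\lambda\|^2+\tfrac12(\Delta\Lambda_m)^2.
\end{equation}

Write points of $\R^{2m+1}$ as $z=(t,s,\xi)\in\R^m\times\R\times\R^m$. Put
\[
\eta=2\delta\le\tfrac18,\qquad b=\eta/\sqrt m,\qquad\one=(1,\dots,1),\qquad\ee=\one/\sqrt m.
\]
Let $\beta$ be a nonnegative, convex, differentiable function on an interval containing $0$, with
\begin{equation}\label{e:beta}
\beta(0)=b,\qquad|\beta'|\le2/\sqrt m,\qquad\beta'\text{ Lipschitz with constant }2\sqrt m.
\end{equation}
Define
\[
\zeta=\big(\min_jt_j+\beta(s)-b\big)_+,\qquad w=(b+\zeta)\one-t,\qquad
\Phi(z)=\big(-\lambda(w),\ \zeta\beta'(s),\ 0\big).
\]

\begin{lemma}\label{l:chain}
On the set of $z\in\B$ with $s$ in the domain of $\beta$, the mapping $\Phi$ is monotone and $13$-Lipschitz. Moreover $\Lambda_m(w)=\beta(s)$ whenever $\zeta>0$.
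\end{lemma}
\begin{proof}
We have $\Lambda_m(w)=\max\{b-\min_jt_j,\beta(s)\}$. So $\zeta$ and $\Lambda_m-\beta$ are nonnegative with zero product, and $\Delta\zeta\,\Delta\Lambda_m\le\Delta\zeta\,\Delta\beta$. Since $\Delta t=\Delta\zeta\,\one-\Delta w$, inequality \eqref{e:sk} gives
\begin{equation}\label{e:sk2}
-\ip{\Delta\lambda}{\Delta t}\ge\tfrac12\|\Delta\lambda\|^2+\tfrac12(\Delta\Lambda_m)^2-\Delta\zeta\,\Delta\Lambda_m.
\end{equation}
The right side is at least $-\Delta\zeta\,\Delta\beta$. On the other hand, $\Delta(\zeta\beta')\,\Delta s\ge\Delta\zeta\,\Delta\beta$, because $\beta$ is convex and $\zeta\ge0$. Adding the two estimates proves monotonicity.

The right side of \eqref{e:sk2} is also at least $\frac12\|\Delta\lambda\|^2-\frac12(\Delta\zeta)^2$, which implies $\|\Delta\lambda\|\le2\|\Delta t\|+|\Delta\zeta|$. By \eqref{e:beta} and $\min_jt_j\le\|t\|/\sqrt m$, we have $|\Delta\zeta|\le3\|\Delta z\|$ and $\zeta\le3/\sqrt m$. Hence $\|\Delta\lambda\|\le5\|\Delta z\|$ and $|\Delta(\zeta\beta')|\le12\|\Delta z\|$.
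\end{proof}

We also need the closed convex cone
\[
C=\{(t,s,\xi): s\ge0,\ t\ge s\,\ee\},
\]
where vector inequalities are componentwise. Let $z\in C\cap\B$ have $s\le\eta$. The segment from $z$ to $(\ee/2,1/2,0)$ stays in $C\cap\B$ and reaches the level $s=\eta$ within a fraction $4(\eta-s)$ of its length. Therefore
\begin{equation}\label{e:slater}
\operatorname{dist}\big(z,\ C\cap\B\cap\{s=\eta\}\big)\le8(\eta-s).
\end{equation}

\begin{propn}\label{p:hard}
There is $c_\gamma>0$ such that, with $m=\lfloor c_\gamma L\eta^{1-\gamma}/\alpha\rfloor$, the following problems are monotone and $L$-Lipschitz, satisfy \eqref{WS}, and have $S_0\subset\{s\ge\eta\}$.
\begin{enumerate}[(i)]
\item For $\gamma>1$: $\ \Omega=C\cap\B\cap\{s\le\eta\}$ and $F=\frac L{14}\Phi$, with $\beta(s)=(\eta-s)/\sqrt m$ on $[0,\eta]$.
\item For $\gamma\ge2$: $\ \Omega=\B$ and $F=\frac L{14}(\Phi+\mathrm{Id}-P_C)$, with $\beta(s)=b(1-s/\eta)_+^2$ for $s\ge0$ and $\beta(s)=b(1-2s/\eta)$ for $s<0$.
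\end{enumerate}
\end{propn}
\begin{proof}
Condition \eqref{e:beta} is clear in (i). In (ii) it follows from $m\eta\ge1$, which holds because $\gamma\ge2$ and $L/\alpha$ is large. Since $\mathrm{Id}-P_C$ is monotone and nonexpansive, Lemma \ref{l:chain} gives monotonicity and the Lipschitz bound.

Let $S=\Omega\cap C\cap\{s\ge\eta\}$. On $S$ we have $\beta=0$ and $\min_jt_j\ge b$, so $\lambda(w)=0$. Thus $\Phi=(0,-\zeta/\sqrt m,0)$ on $S$ in (i), and $F=\Phi=0$ on $S$ in (ii). In both cases $S\subset S_0$. It remains to prove $G(z)\ge\alpha d^\gamma$ for $z\in\Omega$ with $d=\operatorname{dist}(z,S)>0$; this also gives $S_0=S$.

(i). At $y=(\ee/2,\eta,0)\in S$ we have $\zeta\ge1/(4\sqrt m)$. By \eqref{e:slater}, $d\le8(\eta-s)\le8\eta$. Hence
\[
\frac{14}LG(z)\ge\ip{\Phi(y)}{z-y}\ge\frac{\eta-s}{4m}\ge\frac d{32m}\ge\frac{d^\gamma}{32m(8\eta)^{\gamma-1}},
\]
which suffices if $c_\gamma$ is small.

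(ii). Suppose first that $\operatorname{dist}(z,C)\ge d/20$. Let $p=P_Sz$ and $y=z+(p-z)/40$, so that $\operatorname{dist}(y,C)\ge d/40$. Since $\ip{\Phi(y)}{y-p}\ge0$ and $p\in C$,
\[
\frac{14}LG(z)\ge\frac1{39}\ip{\Phi(y)+y-P_Cy}{y-p}\ge\frac{\operatorname{dist}(y,C)^2}{39}\ge\frac{d^2}{39\cdot1600}.
\]
This suffices because $d\le2$, $\gamma\ge2$ and $L/\alpha$ is large.

Suppose now that $\operatorname{dist}(z,C)<d/20$, and let $(\bar t,\bar s,\xi)=P_Cz\in\B$. Increasing a $t$-coordinate does not leave $C$, so $t\le\bar t$. The point $P_Cz$ is more than $19d/20$ away from $S$, so \eqref{e:slater} gives $\eta-\bar s>d/10$. Consequently $d<10\eta$ and $\eta-s>d/20$. Put $\tau=d/60$ and
\[
y=(t',s',0),\qquad t'=\bar t/2+\ee/4,\qquad s'=\eta-\tau.
\]
Then $y\in C\cap\B$ and $s'-s\ge2\tau$. In what follows, $\zeta$, $w$ and $\lambda$ are evaluated at $y$. We have $\zeta\ge(1/4-\eta)/\sqrt m\ge1/(8\sqrt m)\ge b$, and so $\sum_j\lambda_j=\beta(s')=b\tau^2/\eta^2$. If $\lambda_j>0$, then $w_j>0$, whence
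\[
t_j-t'_j\le t'_j<b+\zeta\le2\zeta.
\]
Also $\beta'(s')(s-s')\ge4\beta(s')$. It follows that
\[
\frac{14}LG(z)\ge\ip{\Phi(y)}{z-y}\ge-2\zeta\beta(s')+4\zeta\beta(s')\ge\frac{\tau^2}{4m\eta}\ge\frac{d^\gamma}{14400\,m\eta\,(10\eta)^{\gamma-2}}.
\]
Again this suffices if $c_\gamma$ is small.
\end{proof}

\begin{proof}[Proof of the lower bounds in the right column of Theorem \ref{t:main}]
Let $\gamma>1$. Use problem (ii) of Proposition \ref{p:hard} if $\gamma\ge2$, and problem (i) otherwise. Realize the coordinates as $t_j=\ip{e_j}z$ and $s=\ip{e_0}z$, with orthonormal vectors $e_0,\dots,e_m\in\R^{2m+1}$ still to be chosen.

Let a method make queries $z_1,\dots,z_{m-1}$ and output $z_m$. When $z_k$ arrives, choose $e_k$ orthogonal to $z_1,\dots,z_k$ and $e_1,\dots,e_{k-1}$. At the end, choose $e_0$ orthogonal to all the $z_k$ and $e_k$. Then $z_k$ satisfies
\begin{equation}\label{e:hidden}
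s=0,\qquad t_k=\dots=t_m=0.
\end{equation}

We check that the answer to $z_k$ is determined by $z_k$ and $e_1,\dots,e_k$. Let $z$ be any point satisfying \eqref{e:hidden}. Its projection onto $\{t\ge0\}\supset C$ is $z+\sum_{j<k}(-t_j)_+e_j$. This point lies in $C$, so it is $P_Cz$. In problem (i), $P_\Omega z=P_\B P_Cz$, because the latter point is the projection onto $C\cap\B$ and has $s=0$. In both problems, therefore, $P_\Omega z$ is determined and again satisfies \eqref{e:hidden}. At a point satisfying \eqref{e:hidden} we have $\zeta=0$ and $w_k=\dots=w_m=b$. So $\Phi=-\sum_{j\le k}\lambda_je_j$, with coefficients that depend only on $t_1,\dots,t_{k-1}$. All answers are thus consistent with the final problem.

The output has $s=0$, so its distance to $S_0$ is at least $\eta>\delta$. At least $m$ calls are needed, and $m$ has order $\kappa\delta^{1-\gamma}$.
\end{proof}

\section{Illustration and Conclusion}\label{s:ex}
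\subsection{Two Planar Examples}
In both examples $\varphi=\frac12\|\cdot-c\|^2$ is a Tikhonov regularizer and $z_\eps$ is the unique point of $S_\eps$.

\begin{eg}[the logarithm is necessary]
Let $\Omega$ be the unit disc, $J$ the rotation by a right angle, $\mu(r)=1/(1-\log r)$, and
\[
F(z)=\mu(\|z\|)\,Jz+\mu(\|z\|)^2z,\qquad F(0)=0.
\]
Since $r\mu'=\mu^2$, the computation leading to \eqref{e:mono} shows that $F$ is monotone and Lipschitz. It maps the circle $\|y\|=r$ onto a centered circle of radius at least $\rho=r\mu(r)$, and $\ip{F(y)}y=\rho^2$ on the former. As $\rho$ takes all values in $(0,1]$,
\[
G(z)\ge\sup_{0<\rho\le1}\{\rho\|z\|-\rho^2\}=\|z\|^2/4.
\]
So $S_0=\{0\}$ is weakly sharp of order $2$. But $\res(z)=\|F(z)\|\sim\|z\|/\log(1/\|z\|)$ as $z\to0$, which matches Corollary \ref{c:eb}(i). For $\|c\|=1$ and small $\eps$ we have $F(z_\eps)=\eps(c-z_\eps)$, and hence $\|z_\eps\|\sim\eps\log(1/\eps)$.

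For comparison, $F=J$ on the disc has $G(z)=\|z\|$ and $\|z_\eps\|\sim\eps$. So the rate $O(\eps)$ for $\gamma<2$ cannot be improved either.
\end{eg}

\begin{eg}[uniqueness is necessary]
Let $\gamma>1$, $\Omega=[0,1]^2$ and $F(x,t)=(\gamma tx^{\gamma-1},-x^\gamma)$. This is the monotone mapping associated with the convex--concave function $tx^\gamma$. It vanishes for $x=0$, and testing with $(x/2,1)$ gives $G(x,t)\ge(x/2)^\gamma$. Hence $S_0=\{0\}\times[0,1]$ is weakly sharp of order $\gamma$.

Take $c=(1,-1)$ and $\eps<1$, and write $z_\eps=(x,t)$. Suppose that $x^\gamma<\eps$. Then the second component of $F+\eps\nabla\varphi$ is positive, which forces $t=0$. The first component is then $\eps(x-1)<0$, which forces $x=1$, a contradiction. Thus $d(z_\eps)\ge\eps^{1/\gamma}$, whereas the minimizer of $G+\eps\varphi$ lies within $O(\eps^{1/(\gamma-1)})$ of $S_0$ by \cite{CDL}. The points $z_\eps$ approach an endpoint of $S_0$, where the parameter $\theta$ of Theorem \ref{t:eb} degenerates.
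\end{eg}

\subsection{Conclusion}
Growth of the dual gap controls the residual near the relative interior of the solution set, with the same exponent as in convex minimization once $\gamma>2$. At the relative boundary a full power of the distance can be lost, and Theorem \ref{t:main} shows that no deterministic first-order method avoids this loss in the worst case.

Three questions remain open. Our lower bounds use high dimension and do not cover randomized methods. For $1<\gamma<2$ and non-unique solutions, they require that $\Omega$ be accessed through projections, and we do not know the complexity when $\Omega$ is given explicitly. Finally, convex--concave saddle problems form a smaller class, for which the right column of the table might be improved.

\end{document}
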